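\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\N{{\mathbb N}}
\def\FF{{\mathcal F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{A pointwise proof of Volodko's small deviation inequality
for Gaussian determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a matrix with centered jointly Gaussian entries in which every
diagonal entry has conditional variance one given the preceding rows and
columns. Volodko proved that its determinant is, in absolute value,
stochastically at least a product of independent standard normal variables.
We obtain such variables explicitly, by reducing each pivot of the matrix
modulo a random number. The comparison then holds almost surely, and neither
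Anderson's inequality nor an inductive estimate of probabilities is needed.
\end{abstract}
\end{frontmatter}

\section{Introduction and main results.}

This note concerns the probability that the determinant of a matrix with
dependent Gaussian entries is close to zero. Volodko (2012) found an upper
bound which is attained on diagonal matrices, and our aim is to give a simpler
proof of it. We know of no earlier proof other than the original one, which
estimates the probability by induction on the size of the matrix. Related
recursive estimates were given by Friedland and Giladi (2013), for matrices
whose diagonal entries have bounded densities and are independent of all the
other entries, and by Abakumov et al.\ (2026), for multi-affine polynomials on
a cube.

Throughout, $(\tau_{ij})_{i,j\ge1}$ is a real centered jointly Gaussian array.
Put
\begin{equation}\label{dk}
 d_k:=\inf_{a_{ij}}\E\Big(\tau_{kk}-\sum_{\min(i,j)<k}a_{ij}\tau_{ij}\Big)^2,
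\end{equation}
where the infimum is over finite linear combinations, and
\[
 D_0:=1,\qquad D_n:=\det(\tau_{ij})_{i,j=1}^n .
\]
Inequality \eqref{main} below is Theorem 1.1 of Volodko (2012).

\begin{thm}\label{T}
Suppose that $d_k=1$ for all $k$. Then, on an extension of the probability
space, there are independent $N(0,1)$ variables $Y_1,Y_2,\dots$ such that
almost surely
\begin{equation}\label{pointwise}
 |D_n|\ge|Y_1\cdots Y_n|\qquad\text{for all }n\in\N.
\end{equation}
In particular, for all $n\in\N$ and $\eps>0$,
\begin{equation}\label{main}
 \P(|D_n|\le\eps)\le\P(|Y_1\cdots Y_n|\le\eps).
\end{equation}
\end{thm}

The determinant is the product of the pivots $D_k/D_{k-1}$, and each pivot is a
standard normal variable plus a shift determined by earlier entries. If the
normal variable were uniform on $[-R,R)$, reduction modulo $2R$ would undo the
effect of the shift on its law without increasing the absolute value of the
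pivot. A normal law is a mixture of such uniform laws, so the same operation
works with a random $R$.

The original proof is also short, and we share its first step, the cofactor
identity \eqref{pivot}. It goes on to condition on the earlier entries, apply
the inequality of Anderson (1955), remove the conditioning, condition on the
new normal variable, and use the induction hypothesis at a random level. Here
these steps are replaced by one definition, \eqref{wrap}, at the price of one
auxiliary uniform variable for each pivot. No probability has to be estimated,
since the first event in \eqref{main} is contained in the second.

The ingredients of that definition are known. The representation of unimodal
laws as mixtures of uniform ones goes back to Khinchine (1938). Reduction
modulo the width of a horizontal slice of the density is the layered multishift
coupler, introduced by Wilson (2000) for perfect simulation. The general
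passage from conditional stochastic comparisons to almost sure ones is
classical (see Kamae et al.\ (1977)), though we do not use it. Our contribution
is the observation that Wilson's map, applied to the pivots, proves the
theorem.

The next two statements are also due to Volodko (2012). We include them because
their proofs can be shortened as well.

\begin{rem}\label{R}
For a diagonal matrix with independent $N(0,1)$ diagonal entries, the two sides
of \eqref{main} coincide. If $n$ is fixed and $\eps\to0$, then
\begin{equation}\label{asymp}
 \P(|Y_1\cdots Y_n|\le\eps)\sim
 \Big(\frac2\pi\Big)^{n/2}\,\frac{\eps\,|\log\eps|^{n-1}}{(n-1)!}.
\end{equation}
\end{rem}

\begin{cor}\label{C}
Let $A=(\tau_{ij})$ be a centered jointly Gaussian $n\times\infty$ matrix whose
rows are almost surely square summable, so that $AA^T$ is defined. Suppose that
the numbers $d_1,\dots,d_n$, formed by \eqref{dk} from the entries of $A$, are
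positive. Then for every $\eps>0$,
\[
 \P\big(\sqrt{\det AA^T}\le\eps\big)\le
 \P\Big(|Y_1\cdots Y_n|\le\frac{\eps}{\sqrt{d_1\cdots d_n}}\Big),
\]
where $Y_1,\dots,Y_n$ are independent $N(0,1)$ variables.
\end{cor}

\section{Proofs.}

\subsection{Proof of Theorem \ref{T}.}

Take independent variables $U_1,U_2,\dots$, uniform on $(0,1)$ and independent
of the array. Let $\FF_k$ be generated by $U_1,\dots,U_{k-1}$ and the entries
$\tau_{ij}$ with $\min(i,j)<k$. Since the array is Gaussian and $d_k=1$, the
residual $X_k:=\tau_{kk}-\E(\tau_{kk}\,|\,\FF_k)$ is $N(0,1)$ and independent
of $\FF_k$. In $D_k$ the cofactor of $\tau_{kk}$ is $D_{k-1}$, and all the
other entries are $\FF_k$-measurable. Hence
\begin{equation}\label{pivot}
 D_k=D_{k-1}(X_k+s_k)\qquad\text{on }\{D_{k-1}\ne0\}
\end{equation}
for an $\FF_k$-measurable $s_k$; put $s_k=0$ on $\{D_{k-1}=0\}$.

Let $\varphi$ be the $N(0,1)$ density, and define $R_k>0$ by
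$\varphi(R_k)=U_k\varphi(X_k)$. The point $(X_k,U_k\varphi(X_k))$ is uniform in
the region under the graph of $\varphi$ and independent of $\FF_k$. So, given
$\FF_k$ and $R_k$, the variable $X_k$ is uniform on the horizontal slice
$[-R_k,R_k)$. Define $Y_k$ by
\begin{equation}\label{wrap}
 Y_k\equiv X_k+s_k\pmod{2R_k},\qquad Y_k\in[-R_k,R_k).
\end{equation}

A rotation of a circle preserves the uniform law, so $Y_k$ and $X_k$ have the
same conditional law given $\FF_k$ and $R_k$. Thus $Y_k$, like $X_k$, is
$N(0,1)$ and independent of $\FF_k$. In particular it is independent of
$(Y_1,\dots,Y_{k-1})$, which is $\FF_k$-measurable.

Finally, $Y_k$ has the least absolute value in its residue class, so
$|Y_k|\le|X_k+s_k|$. By \eqref{pivot}, $|D_k|\ge|D_{k-1}|\,|Y_k|$, and this is
trivially true when $D_{k-1}=0$. These inequalities for $k=1,\dots,n$ give
\eqref{pointwise}. \qed

\subsection{Proof of Remark \ref{R}.}

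The case of equality is clear. For \eqref{asymp} we use the same slices. The
pairs $(Y_k,R_k)$ above are independent, and $V_k:=|Y_k|/R_k$ is uniform on
$(0,1)$ and independent of $R_k$. The density of the height $\varphi(R_k)$ at
$h\in(0,\varphi(0))$ is the width $2r(h)$ of the slice at that height. Hence
\[
 \E\frac1{R_k}=\int_0^{\varphi(0)}\frac{2r(h)}{r(h)}\,dh=\sqrt{\frac2\pi}.
\]
As $-\log(V_1\cdots V_n)$ is a sum of $n$ independent standard exponential
variables,
\[
 G(t):=\P(V_1\cdots V_n\le t)=t\sum_{m=0}^{n-1}\frac{|\log t|^m}{m!},
 \qquad 0<t\le1,
\]
and $G(t)=1$ for $t\ge1$. With $\rho:=R_1\cdots R_n$ we have
$\P(|Y_1\cdots Y_n|\le\eps)=\E\,G(\eps/\rho)$. The ratio
$G(\eps/\rho)/G(\eps)$ tends to $1/\rho$ as $\eps\to0$. It is at most
$\max(1,1/\rho)$, because $G(t)$ is nondecreasing and $G(t)/t$ is
nonincreasing. By dominated convergence,
\[
 \frac{\P(|Y_1\cdots Y_n|\le\eps)}{G(\eps)}\longrightarrow
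 \E\frac1\rho=\Big(\frac2\pi\Big)^{n/2}.
\]
Since $G(\eps)\sim\eps|\log\eps|^{n-1}/(n-1)!$, this is \eqref{asymp}. \qed

\subsection{Proof of Corollary \ref{C}.}

Dividing the $k$th row by $\sqrt{d_k}$, for each $k\le n$, preserves the linear
spans in \eqref{dk} and divides $\det AA^T$ by $d_1\cdots d_n$. So we may
assume that $d_1=\dots=d_n=1$. Append to $A$ infinitely many rows of i.i.d.\
$N(0,1)$ variables independent of $A$. The resulting array has $d_k=1$ for
all $k$.

Let $A_m$ consist of the first $m\ge n$ columns of $A$. By the Cauchy--Binet
formula, $\det A_mA_m^T$ is the sum of the squares of the $n\times n$ minors of
$A_m$, one of which is $D_n$. Letting $m\to\infty$ gives $\det AA^T\ge D_n^2$,
and \eqref{main} applies. \qed

\end{document}
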